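# The computational threshold for variable selection under collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable selection in a Gaussian linear model with $n$ observations and $p\ge n$ possibly collinear variables, of which at most $s$ are relevant. We tilt the relevant variables against the irrelevant ones by ridge regression with penalty $\tau$, and assume that the resulting population matrix has smallest eigenvalue at least $\gamma$. For fixed $\gamma$ and $\tau$, the complexity of the problem changes at $\gamma=\tau$.

If $\gamma>\tau$, $n\gtrsim s^2\log p$ and the non-zero coefficients are $\gtrsim\sqrt{\log p/n}$ in magnitude, a semidefinite programme returns the oracle least squares estimator with high probability. This covers designs on which the Lasso fails at every sample size.

If $\gamma<\tau$, and sparsity and signal strength scale as powers of $n$, no polynomial-time procedure can even list $n^{O(1)}$ variables that include the relevant ones, unless NP = RP. This holds even when the covariance is known and best subset selection is consistent. If NP has no randomised quasi-polynomial algorithms, the shortest list obtainable in polynomial time with known covariance has size $\exp\{(\Gamma+o(1))\log^2n\}$, for an explicit $\Gamma$.

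**Keywords:** variable selection, collinearity, sure screening, semidefinite programming, computational complexity

## 1 Introduction

Consider the linear model
$$y=X\beta+\epsilon, \tag{1}$$
where $X$ is $n\times p$ and only the variables in $S=\{j:\beta_j\ne0\}$ are relevant. Variable selection seeks $S$. Sure screening seeks a short list containing $S$.

Fan and Lv (2008) identified three ways in which correlation obstructs these tasks. An irrelevant variable can inherit correlation with $y$, a relevant one can have no marginal correlation with $y$, and variables can be collinear. Cho and Fryzlewicz (2012) addressed the first two by *tilting*, which projects each variable away from its highly correlated neighbours. They excluded the third by assumption, and left the selection consistency of their algorithm open.

Similar exclusions run through the literature. Guarantees for the Lasso use irrepresentability or restricted eigenvalues (Zhao and Yu, 2006; Bickel et al., 2009). Those for concave penalties, forward regression and iterated screening use lower eigenvalue bounds for all submodels somewhat larger than $S$ (Zhang, 2010; Loh and Wainwright, 2017; Wang, 2009; Zhang et al., 2018). Best subset selection needs only identifiability (Guo et al., 2020), but requires exhaustive search.

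In this paper we ask how much of the relevant variables must survive tilting for selection to be possible in polynomial time. We measure this by a *tilted eigenvalue* $\phi(\tau)$, where $\tau$ is a ridge penalty. For Gaussian designs with $\phi(\tau)\ge\gamma$, the answer is a sharp threshold.

* If $\gamma>\tau$ and $n\gtrsim s^2\log(np)$, a convex programme selects $S$ at the optimal order of signal strength. No other condition on the correlations is needed (Theorem 1).
* If $\gamma<\tau$, then under the polynomial scaling (A3) below, even screening to polynomially many variables is NP-hard under randomised reductions. The hard models are identifiable (Theorem 2).
* In that case, for known covariance and under a quasi-polynomial hardness assumption, we find the logarithm of the optimal polynomial-time list size, including its leading constant (Theorems 2 and 3).

Section 2 introduces the tilted eigenvalue and states the results. Section 3 gives the algorithms and compares them with earlier work. Section 4 concludes, and the proofs of the theorems are in the Appendix.

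## 2 The tilted eigenvalue: motivation, definition and properties

### 2.1 Notation and model description

The rows of $X$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and may be singular. The noise $\epsilon\sim N(0,I_n)$ is independent of $X$. We write $\hat\Sigma=X^TX/n$, $\|\cdot\|$ for the Euclidean norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The *oracle estimator* $\tilde\beta$ is least squares on $S$, extended by zeros.

A *polynomial-time procedure* is a randomised algorithm that reads its input rounded to polynomially many bits and runs in time polynomial in $n$ and $p$.

### 2.2 Motivation and definition

Assumption (A5) of Cho and Fryzlewicz (2012) asks that every variable keep a fixed part of its norm after projection. Under collinearity a projection may leave nothing, so we charge for the coefficients it uses. For $\tau>0$, define
$$\Sigma^*_\tau=\Sigma_{SS}-\Sigma_{SS^c}(\Sigma_{S^cS^c}+\tau I)^{-1}\Sigma_{S^cS},\qquad \phi(\tau)=\lambda_{\min}(\Sigma^*_\tau).$$
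Thus $\phi(\tau)$ is the least ridge cost of imitating a unit-norm combination of relevant variables by irrelevant ones.

**Lemma 1.** *Let $\gamma>0$, $\kappa=1+\tau/\gamma$ and $H=\Sigma(\Sigma+\tau I)^{-1}$. The following are equivalent:*

* *(a) $\phi(\tau)\ge\gamma$;*
* *(b) $d^T\Sigma d\ge\gamma\|d_S\|^2-\tau\|d_{S^c}\|^2$ for all $d\in\mathbb R^p$;*
* *(c) $\lambda_{\min}(H_{SS})\ge1/\kappa$.*

*Proof.* The minimum of $d^T\Sigma d+\tau\|d_{S^c}\|^2$ over $d_{S^c}$ is $d_S^T\Sigma^*_\tau d_S$. Block inversion gives $H_{SS}=I-\tau(\Sigma_\tau^*+\tau I)^{-1}$. ∎

Suppose two coefficient vectors satisfy (b), each with its own support, and let $d$ be their difference. Adding the two inequalities gives
$$2d^T\Sigma d\ge(\gamma-\tau)\|d\|^2. \tag{2}$$
For $\gamma>\tau$ the two vectors are therefore statistically distinguishable. We show that this argument can be made algorithmic, and that assuming identifiability does not restore tractability when $\gamma<\tau$.

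### 2.3 Properties

Fix $\gamma\in(0,1)$ and $\tau>0$. These constants and the exponents below are rational. They are available to all procedures, as are $s$ and $a$.

* **(A1)** $1\le|S|\le s$ and $\min_{j\in S}|\beta_j|\ge a$.
* **(A2)** $\phi(\tau)\ge\gamma$.
* **(A3)** $\|\beta\|\le1$, $\beta^T\Sigma\beta\le1$, $s=\lfloor n^\delta\rfloor$, $a=n^{-\mu}$ and $\log p\le n^\theta$, where $\theta>0$, $0<\delta\le2\mu$ and $\theta+\delta+2\mu<1$.
* **(A4)** If $D\ne S$ and $|D|\le|S|$, then $(b-\beta)^T\Sigma(b-\beta)\ge a^2$ for every $b$ supported in $D$.

The restriction $\delta\le2\mu$ loses nothing, since $|S|a^2\le1$. Assumption (A4) is an identifiability condition of the type used by Chen and Chen (2008). Under (A1), (A3) and (A4), best subset selection is consistent (Appendix D).

#### 2.3.1 Scenario 1: $\gamma>\tau$

Let $\pi_n=C_0\sqrt{\log(np)/n}$, where $C_0$ is a large universal constant.

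**Theorem 1.** *Assume (A1) and (A2) with $g=\gamma-\tau>0$, and suppose that*
$$s\pi_n\le g/16,\qquad a\ge32\pi_n/g.$$
*With probability at least $1-3/n$, the oracle estimator has support $S$, and every solution of the programme in Section 3.1 has $b=\tilde\beta$. On this event, given a bound $B_0\ge2$ on $\|\beta\|$, the set $S$ can be computed in time polynomial in $n$, $p$ and $\log B_0$, without knowledge of $\Sigma$.*

The displayed conditions hold for large $n$ under (A3). For $p\ge n$, signal strength of order $\sqrt{\log p/n}$ is necessary even when $\Sigma=I$ (Wainwright, 2009).

The theorem applies whenever the covariance of the relevant variables given the irrelevant ones is bounded below by a constant. It also applies if, for constants $\alpha$ and $L$,
$$\lambda_{\max}(\Sigma)\le L,\qquad\lambda_{\min}(\Sigma_{SS})\ge\alpha, \tag{3}$$
and $L<2\alpha$. Indeed $H\succeq\Sigma/(L+\tau)$, so Lemma 1(c) holds with $\kappa<2$ for $\tau<2\alpha-L$. In (3) the only lower eigenvalue bound is on the true model.

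**Example.** Let $|S|=k$ be a large multiple of 8, and let $\beta_S$ be positive. Let $u$ equal $1$ on $S$, $-4$ on $k/8$ other coordinates, $-1/8$ on $2k$ more, and $0$ elsewhere. Take $\Sigma$ to be $I-uu^T/\|u\|^2$, rescaled to unit diagonal by factors $1+O(1/k)$. Then (3) holds with $\alpha=2/3$ and $L=1+O(1/k)$.

The null vector $u'$ of $\Sigma$ has $\|u'_{S^c}\|_1/\|u'_S\|_1\to3/4$, so the restricted eigenvalue is zero. If a vector is positive on nine tenths of $S$, subtracting a small multiple of $u'$ lowers its $\ell_1$ norm and preserves its fit. Hence every Lasso or Dantzig solution is zero or negative on more than a tenth of $S$, for every $n$ and every positive tuning parameter.

#### 2.3.2 Scenario 2: $\gamma<\tau$

With $\kappa=1+\tau/\gamma$, put
$$\rho_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\Gamma=\frac{\delta(\mu-\delta/4)}{\log(1/\rho_*)}.$$
A procedure *screens a class to size $d_n$* if its output satisfies $\mathbb P(S\subseteq\hat S,\ |\hat S|\le d_n)\ge1/2$ for all large $n$ and all models in the class, with any permitted $p$. Consistent selection implies screening to size $s$.

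**Theorem 2.** *Let $\gamma<\tau$ and $\Gamma'<\Gamma$. There is a constant $L$ such that the following hold for the class of models satisfying (A1)–(A4) and $\lambda_{\max}(\Sigma)\le L$, even if procedures are given $\Sigma$.*

1. *If a polynomial-time procedure screens the class to size $n^C$ for some constant $C$, then* NP = RP.
2. *If one screens it to size $\exp(\Gamma'\log^2n)$, then satisfiability of inputs of length $N$ can be decided in randomised time $\exp\{O(\log^2N)\}$.*

Part 1 remains true if the two eigenvalue assumptions are replaced by (3), for any $0<\alpha<1<L$ with $L>2\alpha$. The ratio 2 above is therefore sharp as well.

The constant $\Gamma$ cannot be increased.

**Theorem 3.** *Assume (A1)–(A3) and that $\Sigma$ is known. With probability tending to one uniformly over the class, the polynomial-time procedure of Section 3.2 satisfies $S\subseteq\hat S$ and*
$$\log|\hat S|\le\Gamma\log^2n+O(\log n\log\log n).$$

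If $\lambda_{\max}(\Sigma)\le L$ for a constant $L$, the boundary $\gamma=\tau$ belongs to Scenario 1. Halving $\tau$ multiplies each non-zero eigenvalue of $H$ by at least $(L+\tau)/(L+\tau/2)>1$.

## 3 Algorithms

### 3.1 Selection by semidefinite programming

The unknowns are vectors $b,z\in\mathbb R^p$, a symmetric matrix $B$, and polynomials $N_{jk}(v_j)$ and $G_{jk}(v_j,v_k)$ of degree at most two, for $j,k\le p$. For $v\in\mathbb R^p$ write
$$M(v)=B-bv^T-vb^T+vv^T,\qquad m_{jk}(v)=\begin{cases}M_{jj}(v),&v_k\ne0,\\ N_{jk}(v_j),&v_k=0.\end{cases}$$
Minimise $F=\langle\hat\Sigma,B\rangle-2y^TXb/n$ subject to the following, for all $j,k$ and all $v$:

* **(P1)** $B\succeq bb^T$ and $a|b_j|\le2B_{jj}$;
* **(P2)** $z_jv_j^2\le M_{jj}(v)$;
* **(P3)** $N_{jk}(v_j)\ge0$ and $\sum_kN_{jk}(v_j)\le sM_{jj}(v)$;
* **(P4)** $2\max\{|M_{jk}(v)|,|G_{jk}(v_j,v_k)|\}\le m_{jk}(v)+m_{kj}(v)$;
* **(P5)** $\gamma\operatorname{tr}M(v)\le(\gamma+\tau)\sum_jz_jv_j^2+\langle\hat\Sigma,M(v)\rangle+\pi_n\sum_{j,k}G_{jk}(v_j,v_k)$.

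Split (P4) into cases according to which of $v_j,v_k$ vanish. By continuity, each of (P2)–(P5) then says that certain quadratic polynomials in $v$ are non-negative on a coordinate subspace. Their coefficients are affine in the unknowns. So this is a semidefinite programme of polynomial size.

One should read $B$ as $bb^T$ and $z_j$ as the indicator of $b_j=0$. Then (P5) asks the candidate $b$ to satisfy Lemma 1(b) against every competitor $v$. Since $\hat\Sigma$ typically violates that inequality when $p\gg n$, the terms $G_{jk}$ allow a correction. Constraints (P3) and (P4) keep the correction small for sparse $v$.

### 3.2 Layered screening

Set $\rho=\rho_*+1/\log n$ and
$$\chi=\frac{\rho+\rho^{-1}}2,\quad\Delta=\frac{\chi+1}{2\kappa}-\frac{\chi-1}2,\quad Z=\sqrt{2/\Delta},\quad\eta=\frac{\rho^3}{6Z^3},\quad h_t=a+\frac{\rho^t}{\sqrt s}.$$
The quantity $\Delta$ has a simple zero at $\rho=\rho_*$, so here $\Delta\asymp1/\log n$. Let $r$ be the least integer with $Z\rho^{r+1}<a$.

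* **Step 0.** Compute $H$ and $\hat f=(\Sigma+\tau I)^{-1}X^Ty/n$. Set $\mathcal A_{-1}=\emptyset$.
* **Step 1.** For $t=0,\dots,r$, form $\mathcal A_t$ by adding to $\mathcal A_{t-1}$ every remaining $k$ with
$$|\hat f_k|+\Big(\sum_{j\in\mathcal A_{t-1}}\rho^{2t_j}H_{kj}^2\Big)^{1/2}>2\eta h_t,$$
and record its entry time $t_k=t$.
* **Step 2.** Return $\hat S=\mathcal A_r$.

### 3.3 Relation to existing literature

*Conditions for selection.* Cho and Fryzlewicz (2012) also work with $n\gg s^2\log p$. They bound the number of highly correlated neighbours and need coefficients of larger order than $s\sqrt{\log p/n}$. Theorem 1 needs neither. The design conditions are not nested, however. For instance, (A2) fails for large $p$ in their simulation model (D), where a relevant variable is a common factor. Other methods based on the correlation graph assume that it is sparse or has small components (Jin et al., 2014; He et al., 2018).

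For prediction, ill-conditioning has been handled under few outlying eigenvalues or latent factors (Kelner et al., 2023, 2024), and under random supports (Chandrasekaran et al., 2025). The ratio 2 in (3) matches the isometry bound $\delta_s<1/3$ of Cai and Zhang (2013), which concerns all supports at once. We know of no earlier polynomial-time selection guarantee under (A2) or (3) alone.

*Hardness.* Natarajan (1995) and Foster et al. (2015) prove hardness for worst-case fixed designs. Zhang et al. (2014) and Gao and Aragam (2025) obtain gaps governed by restricted eigenvalues. Lin et al. (2026) show, under a small-set expansion hypothesis, that output sparsity must grow almost linearly with the restricted condition number. Theorem 2 locates an exact threshold and gives a superpolynomial loss while $\gamma$, $\tau$ and $L$ stay fixed. Abo Khamis et al. (2014) study lists of sparse representations combinatorially, under coherence conditions.

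*Techniques.* Constraining a fractional support by a spectral inequality is an idea from robust statistics. The closest precedent for Section 3.1 is Chen et al. (2021), who use it to reach breakdown point $1/2$ in regression with randomly located outliers. Constraint (P2) is a perspective constraint (Dong et al., 2015). Section 3.2 iterates the passage from a variable to its neighbours used by Cho and Fryzlewicz. Its analysis uses the exponential weights of Combes and Thomas (1973), and $\rho_*$ is the decay rate of Demko et al. (1984). The pruning in Appendix B.5 follows the self-reduction argument of Selman (1979).

## 4 Conclusions

* For Gaussian designs with $n\gtrsim s^2\log(np)$, a tilted eigenvalue exceeding the ridge penalty by a constant suffices for polynomial-time selection at the optimal order of signal strength.
* Unless NP = RP, no fixed fraction of the penalty below one suffices under (A3), even for screening identifiable models.

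We do not know whether $s^2$ can be replaced by $s$ in Theorem 1, or whether Theorem 3 holds for unknown $\Sigma$. The results concern new procedures and do not establish consistency of the original tilting algorithm. The semidefinite programme is large, and we make no claim about its practical speed.

## Appendix A. Proof of Theorem 1

**Step 1: the good event.** Since $\pi_n\le1$, Bernstein's inequality and a union bound give $\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le\pi_n$ with probability at least $1-1/n$. By (A2), $\Sigma_{SS}\succeq\gamma I$. So on this event $\hat\Sigma_{jj}\le2$ and $\hat\Sigma_{SS}\succeq(g/2)I$.

Put $e=X^T(y-X\tilde\beta)/n$, so that $e_S=0$. Given $X$, the entries of $e$ and of $\tilde\beta-\beta$ are centred normal, with variances at most $2/n$ and $2/(ng)$ respectively. With total probability at least $1-3/n$, we therefore also have
$$\|e\|_\infty\le\pi_n,\qquad\|\tilde\beta-\beta\|_\infty\le\pi_n/\sqrt g\le a/2.$$
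In particular $|\tilde\beta_j|\ge a/2$ on $S$.

**Step 2: the oracle is feasible.** Take $b=\tilde\beta$, $B=bb^T$ and $z_j=1\{j\notin S\}$. With $d=b-v$, take
$$N_{jk}=1\{k\in S\}\,d_j^2,\qquad G_{jk}=\pi_n^{-1}(\Sigma_{jk}-\hat\Sigma_{jk})d_jd_k.$$
Then $M(v)=dd^T$, and (P1)–(P3) are immediate. In (P4), the left side vanishes if $d_jd_k=0$. Otherwise $m_{jk}=d_j^2$ and $m_{kj}=d_k^2$, so (P4) holds. Finally, (P5) is Lemma 1(b). Let $\tilde F$ be the objective value at this point.

**Step 3: other feasible points are worse.** Take any feasible point and evaluate all polynomials at $v=\tilde\beta$. Write
$$M=M(\tilde\beta),\quad T=\operatorname{tr}M,\quad T_1=\sum_{j\in S}M_{jj},\quad T_0=T-T_1.$$
By (P1), $M\succeq(b-\tilde\beta)(b-\tilde\beta)^T$.

At most $s$ entries of $v$ are non-zero, so (P3) gives $\sum_km_{jk}\le2sM_{jj}$. By (P4), both $\sum|M_{jk}|$ and $\sum|G_{jk}|$ are at most $2sT$.

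Applying Lemma 1(b) to the eigenvectors of $M$ gives
$$\gamma T_1-\tau T_0\le\langle\Sigma,M\rangle\le\langle\hat\Sigma,M\rangle+2s\pi_nT.$$
By (P2), $\sum_jz_jv_j^2\le T_1$. So (P5) gives
$$\gamma T_0-\tau T_1\le\langle\hat\Sigma,M\rangle+2s\pi_nT.$$
Adding these as in (2), we get $\langle\hat\Sigma,M\rangle\ge gT/2-2s\pi_nT\ge3gT/8$.

For $j\notin S$ we have $B_{jj}=M_{jj}$, so $\|b_{S^c}\|_1\le2T/a$ by (P1). Hence
$$F-\tilde F=\langle\hat\Sigma,M\rangle-2e^T(b-\tilde\beta)\ge\frac{3gT}8-\frac{4\pi_nT}a\ge\frac{gT}4\ge\frac g4\|b-\tilde\beta\|^2.$$
Every minimiser thus has $b=\tilde\beta$.

**Step 4: computation.** The point in Step 2 has norm polynomial in $p$ and $B_0$. The ellipsoid method (Grötschel et al., 1988) finds a point with $F\le\tilde F+\xi$ that satisfies each matrix inequality up to $\xi I$, in time polynomial in $n$, $p$ and $\log(B_0/\xi)$. Step 3 combines polynomially many inequalities with polynomially bounded multipliers. It therefore gives $\|b-\tilde\beta\|^2\le\xi\operatorname{poly}(n,p,B_0)$. For small enough $\xi$, thresholding $b$ at $a/4$ returns $S$. ∎

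## Appendix B. Proof of Theorem 2

We build an affine space of statistically equivalent coefficient vectors. It contains many branches, each ending in a system of Boolean equations. Its sparsest point follows the only branch whose system is solvable.

Comparison with an integral gives, uniformly for $\rho$ in compact subsets of $(0,1)$,
$$\sum_{t\ge0}\log_+\min(s,\rho^{2t}/a^2)=\frac{\delta(\mu-\delta/4)}{\log(1/\rho)}\log^2n+O(\log n), \tag{4}$$
because $\int_0^\mu\min(\delta,2x)\,dx=\delta(\mu-\delta/4)$. The symbols $\rho,\eta,r$ are chosen afresh in this appendix, and $n$ is large throughout.

### B.1 An affine space

**Parameters.** Fix $\rho\in(0,\rho_*)$ such that $q=1/(1+\rho)$ is a dyadic rational. As $\kappa>2$, we can fix $\kappa_0$ with
$$\max\{2,(1+\rho)^2/(1-\rho)^2\}<\kappa_0<\kappa.$$
Let $\omega=n^c$ for a rational $c\in(0,\delta/2)$. Let $\nu\le\omega^{1/4}$ and $r\ge2$ be positive integers, with $\rho^r\ge a\omega$.

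For $0\le t<r$, let $K_t=2^{k_t}$ be the largest power of two not exceeding $\min(s,\rho^{2t}/a^2)/\omega$. These numbers are non-increasing and at least $\omega/2$. Put $\ell_t=k_0+\dots+k_{t-1}$ and $\ell=\ell_r$. Then $r=O(\log n)$, $\ell=O(\log^2n)$ and $\ell\to\infty$.

**Windows.** A *word* is a cyclic binary string $x\in\{0,1\}^{\mathbb Z_\ell}$. A *window* of level $t$ is a starting position in $\mathbb Z_\ell$ together with a binary string of length $\ell_t$. It *matches* $x$ if $x$ carries that string at that position.

A window of level $t<r$ has $K_t$ extensions to level $t+1$ on the right, and $K_t$ on the left. Each window of level $t+1$ has two parents, its prefix and its suffix. For $t\ge1$ the parents cover it, because $\ell_{t+1}\le2\ell_t$. Therefore:

(★) If a window of level at least 2 does not match $x$, then at least one of its parents does not match $x$.

**Pairwise independent sets.** Let $P$ be a fixed power of 4 with $qP$ an integer. Let $i_t$ be the least integer with $P^{i_t}\ge K_t$, and put $\Omega_t=\mathbb F_P\times\mathbb F_P^{i_t}$. Then $K_t\le|\Omega_t|\le P^2K_t$. For distinct $g_1,\dots,g_{K_t}\in\mathbb F_P^{i_t}$, set
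$$E_{t,i}=\{(u_0,u)\in\Omega_t:u_0+u\cdot g_i\in Q_t\}.$$
Here $Q_0\subset\mathbb F_P$ is an additive subgroup of index two, and $Q_t\subset\mathbb F_P$ has size $qP$ for $t\ge1$. For each $t$ these sets are pairwise independent under the uniform measure. Their density is $1/2$ for $t=0$ and $q$ otherwise.

**Coordinates.** Attach to each word $x$ a system $\Phi_x$ of integer linear equations in $\nu$ unknowns, with coefficients in $[-2,2]$. Assume that exactly one system, $\Phi_{x^*}$, has a solution in $\{0,1\}^\nu$, and that this solution is unique.

Consider real numbers $\xi_x,\xi_{x,l,0},\xi_{x,l,1}$, for $l\le\nu$, such that
$$\sum_x\xi_x=1,\qquad\xi_{x,l,0}+\xi_{x,l,1}=\xi_x,$$
and $(\xi_{x,l,1})_l$ solves $\Phi_x$ with its right-hand sides multiplied by $\xi_x$. For a window $w$, let $\xi_w$ be the sum of $\xi_x$ over the words it matches. It equals the sum of $\xi_{w_i}$ over the extensions $w_i$ on either side.

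Let $\mathcal V$ be the affine space of the resulting vectors with the following coordinates. Each coordinate equals its *weight* times its *value*.

| Type | Coordinates | Value | Weight |
|---|---|---|---|
| Block | a copy of $\Omega_t$ for each window $w$ of level $t<r$ and each side | $\sum_i\xi_{w_i}1_{E_{t,i}}$ | $W_t/(\ell\sqrt{\lvert\Omega_t\rvert})$ |
| Tag | $R_t=16\lvert\Omega_{t-1}\rvert$ for each window $w$ of level $t\ge1$ | $\xi_w$ | $\eta\rho^t/(\ell\sqrt{R_t})$ |
| Switch | one for each $(x,l,e)$, $e\in\{0,1\}$ | $\xi_{x,l,e}$ | $\eta\rho^r/(\ell\nu)$ |

Here $W_t=\rho^t$ for $t\ge1$. The rational constants $W_0\ge1$ and $\eta>0$ are chosen in Lemma 2. All weights are rational and at least $a\omega^{1/3}$. There are at most $2^\ell\operatorname{poly}(n)$ coordinates.

Let $v^*\in\mathcal V$ be given by $\xi_{x^*}=1$ and the Boolean solution of $\Phi_{x^*}$, with all parameters of other words zero. All its values are 0 or 1. Its support $S_0$ has size $O(\ell rs/\omega)+\nu=o(s)$, and $\|v^*\|^2=O(1/\ell)$. Let $\mathcal N=\mathcal V-v^*$, which corresponds to $\sum_x\xi_x=0$.

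### B.2 Null vectors have mass outside the support

**Lemma 2.** *For $W_0$ large and $\eta$ small, depending only on $\rho$ and $\kappa_0$, every $v\in\mathcal N$ satisfies $\|v_{S_0^c}\|^2\ge\|v\|^2/\kappa_0$.*

*Proof.* The *surplus* of a set of coordinates is its contribution to $\ell^2(\|v_{S_0^c}\|^2-\|v\|^2/\kappa_0)$. Let $A_t$ and $F_t$ be the Euclidean norms of $(\xi_w)$ over the level-$t$ windows that do and do not match $x^*$. Put $\alpha_t=\rho^tA_t$ and $U=\sum_{t=1}^r\alpha_t^2$.

*Blocks of level 0.* Here $\sum_i\xi_{w_i}=0$. Translating $u_0$ by an element outside $Q_0$ swaps each $E_{0,i}$ with its complement, and so changes the sign of the value. Exactly half the squared norm of each block therefore lies outside $S_0$. The mean square value is $\frac14\sum_i\xi_{w_i}^2$, so these blocks have surplus at least
$$(1/2-1/\kappa_0)W_0^2A_1^2/2. \tag{5}$$

*Blocks of level $t\ge1$.* By pairwise independence, the mean square value of a block is $q^2\xi_w^2+q(1-q)\sum_i\xi_{w_i}^2$. Summed over the level, this is
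$$2q^2(A_t^2+F_t^2)+2q(1-q)(A_{t+1}^2+F_{t+1}^2).$$
Blocks of non-matching windows lie outside $S_0$. By (★) they contribute at least $2q^2F_t^2+q(1-q)F_{t+1}^2$. Since $\kappa_0>2$, the net contribution of the $F$ terms to the surplus is non-negative.

In a block of a matching window $w$, let $w_i$ be the matching extension. The part outside $S_0$ is the complement of $E_{t,i}$, where the mean value is $q(\xi_w-\xi_{w_i})$. By Jensen's inequality and the triangle inequality, these parts contribute at least $2q^2(1-q)(A_{t+1}-A_t)^2$ in total.

Multiplying by $\rho^{2t}$ and using $1-q=\rho q$, the level has surplus at least
$$\frac{2q^2}\rho\Big\{q(\alpha_{t+1}-\rho\alpha_t)^2-\frac{\rho\alpha_t^2+\alpha_{t+1}^2}{\kappa_0}\Big\}.$$
Now $(\alpha_{t+1}-\rho\alpha_t)^2\ge(1-\rho)(\alpha_{t+1}^2-\rho\alpha_t^2)$, the difference being $\rho(\alpha_{t+1}-\alpha_t)^2$. Summing over $1\le t<r$ gives surplus at least
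$$\frac{2q^2}\rho(\Delta_0U-\alpha_1^2),\qquad\Delta_0=\frac{(1-\rho)^2}{1+\rho}-\frac{1+\rho}{\kappa_0}>0. \tag{6}$$

*Tags and switches.* The tags have surplus at least $-\eta^2U$. Switches of words other than $x^*$ have non-negative surplus. A pair of switches of $x^*$ has some value $u$ outside $S_0$ and the value $\xi_{x^*}-u$ inside, and
$$(\xi_{x^*}-u)^2\le(\kappa_0-1)u^2+\frac{\kappa_0-1}{\kappa_0-2}\xi_{x^*}^2.$$
Since $\xi_{x^*}^2\le A_r^2$, the switches have surplus at least $-\eta^2U/(\kappa_0-2)$.

For small $\eta$, the term $\Delta_0U$ in (6) covers the tags and switches. For large $W_0$, (5) covers the term $\alpha_1^2$. ∎

### B.3 The sparsest point is robustly unique

**Lemma 3.** *Fix $C_1>0$. For large $n$, if $|D|\le|S_0|$ and some $v\in\mathcal V$ has $\|v_{D^c}\|\le C_1a$, then $D=S_0$.*

*Proof.* The values of $v$ outside $D$ have norm at most $\zeta/2$, where $\zeta=2C_1\omega^{-1/3}$. In particular, every coordinate whose value exceeds $\zeta/2$ is in $D$.

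Call a window *heavy* if it has level 0 or more than three quarters of its tags are in $D$. Call it *light* otherwise. The light windows of level $t$ satisfy $\sum\xi_w^2\le\zeta^2/R_t$. By Cauchy–Schwarz,
$$\sum|\xi_w|\le\zeta\quad\text{over any set of at most }K_{t-1}\text{ light windows of level }t. \tag{7}$$

For $t\ge1$ and $z\in\mathbb Z_\ell$, the *cell* $(t,z)$ consists of the tags of the level-$t$ windows starting at $z$, and of the blocks whose extensions are such windows. The cells partition the coordinates other than switches. The set $S_0$ has the same number $s_t\le9R_t/8$ of elements in each cell of level $t$. Also $R_t$ is non-increasing and $\nu\le R_t/4$.

We prove by induction on $t$ that each cell has at most $2\ell r$ heavy windows, and that one of the following holds.

* (i) It has at least two heavy windows and more than $s_t+\nu$ elements of $D$.
* (ii) It has exactly one heavy window $w$. All prefixes of $w$ are heavy, and $\xi_w\ge1/2$. The set $D$ contains all tags of $w$, and the set $E_{t-1,i}$ indexed by $w$ in each of its two parents' blocks. These make up $s_t$ coordinates.

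Assume this for all lower levels. They use up at least as many elements of $D$ as of $S_0$. Hence at most $9\ell rR_t/8+\nu$ elements remain for level $t$, which gives the bound $2\ell r$.

Call a window *live* if it and all its prefixes are heavy. The sum of $\xi_w$ over live windows starting at $z$ equals 1 at level 0. By (7), it changes by at most $2\ell r\zeta$ per level. At level $t$ it is therefore at least $1-2\ell r^2\zeta\ge1/2$. So the cell has a live window.

Two heavy windows account for more than $3R_t/2>s_t+\nu$ elements of $D$, which is (i). If there is only one heavy window $w$, it is live and $\xi_w\ge1/2$. Its tags then have value at least $1/2$. By (7), the values on its two sets $E_{t-1,i}$ are at least $1/2-\zeta$. All these coordinates are in $D$, which is (ii). This completes the induction.

Since $|D|\le\ell\sum_ts_t+\nu$, every cell satisfies (ii). Let $x$ be the word given by the heavy window of cell $(r,0)$. Every level-$r$ window matching $x$ has value $\xi_x\ge1/2$, so it is heavy, and so are its prefixes. Thus the heavy windows are exactly those matching $x$.

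Each pair of switches of $x$ has values summing to $\xi_x$, so it meets $D$. By counting, $D$ contains exactly one switch $(x,l,e_l)$ from each pair. Then $|\xi_{x,l,1}-e_l\xi_x|\le\zeta/2$. So $e$ satisfies every equation of $\Phi_x$ with error at most $2\nu\zeta<1$, and hence exactly. Therefore $x=x^*$, $e$ is its solution, and $D\supseteq S_0$. ∎

### B.4 The regression model

Let $\Pi$ be the orthogonal projection onto $\mathcal N$. Put $\upsilon=1-\kappa_0/\kappa$ and $\Sigma_0=L(I-\Pi)$, where $L\ge\max\{2,\gamma+(\gamma+\tau)/\upsilon\}$ is an integer. Write any $d$ as $v+e$ with $v\in\mathcal N$ and $e\perp\mathcal N$. By Lemma 2,
$$\|d_{S_0^c}\|^2\ge(1-\upsilon)\|v_{S_0^c}\|^2-\|e\|^2/\upsilon\ge\|v\|^2/\kappa-\|e\|^2/\upsilon.$$
Since $\gamma+\tau=\gamma\kappa$, we get $d^T\Sigma_0d+(\gamma+\tau)\|d_{S_0^c}\|^2\ge\gamma\|d\|^2$. This is Lemma 1(b) for $(\Sigma_0,S_0)$.

To obtain a unit diagonal, replace each coordinate by $m$ copies, where $m$ is a large constant square. With $J=\mathbf 1\mathbf 1^T/m$, set
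$$\Sigma=\Sigma_0\otimes J+\Lambda\otimes(I_m-J),\qquad\Lambda=\operatorname{diag}\Big(\frac{m-(\Sigma_0)_{jj}}{m-1}\Big),\qquad\beta=v^*\otimes\mathbf 1/\sqrt m.$$
The diagonal of $\Sigma$ is one, and $\gamma I\preceq\Lambda\preceq LI$ for large $m$. The non-zero eigenvalues of $\Sigma$ lie in $[\gamma,L]$, and its null space is $\mathcal N\otimes\mathbf 1$. Both $\Sigma$ and the coordinate projection onto $S$ commute with $I\otimes J$. Checking Lemma 1(b) on the range and kernel of $I\otimes J$ gives (A2). Assumptions (A1) and (A3) follow from B.1.

For (A4), let $b$ be supported in $D'$, with $|D'|\le|S|$ and $(b-\beta)^T\Sigma(b-\beta)<a^2$. Then $b$ is within $a/\sqrt\gamma$ of $v\otimes\mathbf 1/\sqrt m$ for some $v\in\mathcal V$. Let $D$ consist of the coordinates all of whose copies lie in $D'$. Then $|D|\le|S_0|$ and $\|v_{D^c}\|\le a\sqrt{m/\gamma}$. Lemma 3 gives $D=S_0$, so $D'=S$.

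The data can be simulated without solving any $\Phi_x$. Rational linear algebra gives $\Sigma$ and some $v\in\mathcal V$, and $X(v\otimes\mathbf 1)/\sqrt m=X\beta$ almost surely. Every entry of $(X,y)$ is normal with variance at least one. So polynomially many extra bits suffice to reproduce the rounded data within total variation distance $1/6$.

### B.5 The reduction

Valiant and Vazirani (1986) give a randomised polynomial-time reduction from satisfiability to instances with at most one satisfying assignment. It therefore suffices to find the satisfying assignment of a circuit that has exactly one.

A NAND gate with inputs $e_1,e_2$ and output $e_3$ is encoded by $e_1+e_2+2e_3-e_4=2$, where the Boolean slack $e_4$ is uniquely determined. So we need only solve a system $\Phi$ of the form in B.1, with $\nu$ unknowns and a unique Boolean solution. Put $n=\lceil\nu^{4/c}\rceil$.

Suppose a procedure screens to size $d_n$, and that
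$$2\nu d_n\le2^\ell. \tag{8}$$
We maintain a list of at most $2^{\ell-1}$ assignments to the first $i$ unknowns, one of which is correct. Start with $i=0$. To pass from $i$ to $i+1$:

1. Extend each assignment in both ways, and label the results by distinct words.
2. Let $\Phi_x$ be $\Phi$ together with the assignment labelled $x$. Give unused words the equation $0=1$.
3. Build the model in B.4 and run the procedure on $\nu$ independent data sets. Discard outputs larger than $d_n$.
4. Keep the assignment labelled $x$ if a remaining output contains a copy of a level-$r$ tag of $x$.

By (8), at most $2^{\ell-1}$ assignments survive. The correct one is lost with probability at most $(2/3)^\nu$. After $\nu$ rounds we check the survivors directly, and find the solution with probability tending to one. The running time is polynomial in $n$ and $2^\ell$. On inputs without a unique solution, we stop at this time bound or when $\mathcal V$ is empty.

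For part 1, take a constant $r>2(C+1)/\delta$ with $r\ge2$. Then $2^\ell\asymp n^{r(\delta-c)}$, so (8) holds and the time is polynomial in $\nu$.

For part 2, take $r$ maximal. By (4),
$$\ell\log2=\Big\{\frac{\delta(\mu-\delta/4)}{\log(1/\rho)}-O(c)+o(1)\Big\}\log^2n.$$
Choosing $\rho$ close to $\rho_*$ and then $c$ small gives (8). The time is $\exp\{O(\log^2\nu)\}$. ∎

For the variant under (3), we may decrease $L$ slightly to make it rational. Use this $L$ in B.4, with $\kappa_0=L/\alpha$ and $\rho$ small. Lemma 2 gives $\|\Pi u\|^2\le(1-1/\kappa_0)\|u\|^2$ for $u$ supported in $S_0$. Hence $(\Sigma_0)_{S_0S_0}\succeq\alpha I$. The copying step and the proof of (A4) go through with $\alpha$ in place of $\gamma$, and B.5 is unchanged.

## Appendix C. Proof of Theorem 3

We have $0\preceq H\preceq I$ and $H_{SS}\succeq I/\kappa$. Let $f=H\beta=\mathbb E\hat f$, so that $\|f\|\le1$. Each $\hat f_k$ averages products of two normal variables with variances at most $1/(4\tau)$ and $2$. Since $\eta\asymp(\log n)^{-3/2}$, Bernstein's inequality and (A3) give $\|\hat f-f\|_\infty\le\eta a$ with probability tending to one. We work on this event.

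Let $\psi_t(k)$ be the score in Section 3.2 with $f_k$ in place of $\hat f_k$. Variables admitted at time $t$ have $\psi_t(k)>\eta h_t$. Variables outside $\mathcal A_t$ have $\psi_t(k)\le3\eta h_t$.

**Step 1: size.** Let $U_t=\sum_{j\in\mathcal A_t}\rho^{2t_j}$. The columns of $H$ have norm at most one, so $\sum_k\psi_t(k)^2\le2(1+U_{t-1})$. Counting admissions gives
$$1+U_t\le(1+U_{t-1})\{1+2\eta^{-2}\min(s,\rho^{2t}/a^2)\}.$$
Since $|\mathcal A_r|\le\rho^{-2r}U_r$ and $r=O(\log n)$, the size bound follows from (4).

**Step 2: a weighted inequality.** Put $t_j=r+1$ for variables never admitted. For an integer $0\le u\le r+1$, define
$$\bar t_j=\min(t_j,u),\qquad z_j=\rho^{-\bar t_j}\beta_j,\qquad z'_j=(-1)^{\bar t_j}z_j,\qquad d_{jk}=|\bar t_j-\bar t_k|.$$
The eigenvalue bounds on $H$ give
$$\Delta\|z\|^2\le\frac{\chi+1}2z^THz-\frac{\chi-1}2z'^THz'=\sum_{j,k}H_{jk}z_jz_k\,w_{jk},$$
where $w_{jk}$ is $1$ for even $d_{jk}$ and $\chi$ for odd $d_{jk}$. On the other hand, $f=H\beta$ and symmetry give
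$$\sum_kz_k\rho^{-\bar t_k}f_k=\sum_{j,k}H_{jk}z_jz_k\frac{\rho^{d_{jk}}+\rho^{-d_{jk}}}2.$$
The two multipliers agree for $d_{jk}\le1$, and otherwise differ by at most $\rho^{-d_{jk}}/2$. Thus
$$\Delta\|z\|^2\le\sum_k|z_k|\rho^{-\bar t_k}\Big\{|f_k|+\sum_{j:\,\bar t_j\le\bar t_k-2}\rho^{\bar t_j}|H_{kj}||z_j|\Big\}.$$

Terms with $\bar t_k=0$ sum to at most $\|\beta\|\|f\|\le1$. If $\bar t_k\ge1$, then $k\notin\mathcal A_{\bar t_k-1}$. Each $j$ in the inner sum then has $\bar t_j=t_j$ and lies in $\mathcal A_{\bar t_k-2}$. By Cauchy–Schwarz, the braces are at most $3\eta h_{\bar t_k-1}\max(1,\|z\|)$.

For $k\in S$ we have $a\rho^{-\bar t_k}\le|z_k|$, and also $\|z\|_1\le\sqrt s\|z\|$. Therefore
$$\Delta\|z\|^2\le1+3\eta\max(1,\|z\|)\big(\|z\|^2+\|z\|/\rho\big). \tag{9}$$

**Step 3: induction on $u$.** For $u=0$, $\|z\|\le1\le Z$. If $\|z\|\le Z$ at $u-1$, then $\|z\|\le Z/\rho$ at $u$. The right side of (9) is then at most $1+6\eta Z^3/\rho^3=2$, so again $\|z\|\le Z$.

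At $u=r+1$, a relevant variable outside $\mathcal A_r$ would have $|z_j|\ge a\rho^{-r-1}>Z$. Hence $S\subseteq\mathcal A_r$. ∎

## Appendix D. Study of assumption (A4)

Apply Gaussian concentration on each support of size at most $2s$, and take a union bound. With probability tending to one, every $2s$-sparse $d$ satisfies
$$\|Xd\|^2\ge n\,d^T\Sigma d/2,\qquad|\epsilon^TXd|\le C\sqrt{s\log(np)}\,\|Xd\|.$$
By (A3), $s\log(np)/n=o(a^2)$. Let $Q(D)$ be the residual sum of squares of model $D$, minus $\|\epsilon\|^2$, divided by $n$. Then $Q(S)\le0$, and $Q(D)\ge-o(a^2)$ for all $|D|\le s$. By (A4), $Q(D)\ge a^2/2-o(a^2)$ whenever $D\ne S$ and $|D|\le|S|$. So among models of size at most $s$, the set $S$ is the unique smallest one whose mean squared residual is within $a^2/4$ of the minimum.
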